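# Safe Exploration without the Budget in the State: An Exact Trade-off and Extremal Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta-algorithm MASE of Wachi et al. handles an almost-sure safety budget without adding the remaining budget to the state. It masks unaffordable actions and makes an emergency stop when none is left. We determine exactly how much reward this design can lose. Let $v\in[0,1]$ be the optimal value of the budget problem with horizon $H$, and let $u$ be the best value of a policy that sees the budget only through the mask. We prove
$$v\le u\sum_{k=0}^{H-3}\frac{\ln^k(1/u)}{k!},$$
and construct instances that approach equality at every point of this curve. Thus, for fixed $v\in(0,1)$, the worst-case value of $u$ is $e^{-H+O(\sqrt H)}$, even when the model is known. With $N$ states, however, the loss is only polynomial in $N$, whatever the number of actions and the precision of the costs. Finally, with budget $\xi$ and safety margin $\zeta$, a shortfall of $\varepsilon$ from full reward grows to at most $2\varepsilon^{\zeta/\xi}$. This exponent is optimal up to rounding $\xi/\zeta$ to an integer.

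## 1 Introduction

Many safety requirements in reinforcement learning (RL) are budgets: the cost accumulated in an episode must stay below a limit with probability one. For constraints in expectation, randomized Markov policies are optimal [1]. Almost-sure constraints are different, and the usual remedy is to append the remaining budget to the state, as in Sauté RL [10] and later work [3, 8].

Wachi et al. [11] take another route. They rewrite the budget as a time-varying threshold on the instantaneous cost, which gives an instance of their generalized safe exploration (GSE) problem. Their algorithm MASE enforces the threshold by an action mask and an emergency stop, and trains an unconstrained learner on the original state space. Its cost model, penalty and learner can all be improved. We ask what remains out of reach after every such improvement.

Earlier results do not answer this question. McMahan and Zhu [8, Proposition 1] show that Markov policies can be arbitrarily suboptimal under an almost-sure budget. Their policies must be feasible without help, so one rare overrun disqualifies a policy. With an emergency stop, that overrun costs only the episode in which it occurs. Adaptivity gaps for stochastic knapsack [5] and orienteering [2] do allow overruns, but they compare adaptive and fixed orderings in particular scheduling models. We know of no earlier quantitative characterization for general MDPs.

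**Contributions.** We first find the exact worst-case value of the policies available to MASE, for every horizon and every optimal value. For example, with $H=50$, an always-safe policy can have value $0.99$ while every policy available to MASE has value below $10^{-14}$. We then show that such a collapse requires exponentially many states. With $N$ states and optimal value at least $0.99$, the worst ratio lies between $\Omega(N)$ and $O(N^{14})$. Finally, we determine, up to integer rounding, the exponent at which a safety margin protects these policies.

## 2 Preliminaries

**Definitions.** We consider a finite constrained MDP (CMDP) with horizon $H$, action set $\mathcal A$, transition kernel $\mathcal P$, reward $r\in[0,1]$ and safety cost $g\in[0,1]$. Both $r$ and $g$ are functions of the state and action. The time step is part of the state, so $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ with $\mathcal S_1=\{s_1\}$. We write $N=|\mathcal S|$. A discount on the safety cost can be absorbed into $g$.

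The value of a policy is
$$V^\pi=\mathbb E_\pi\Big[\sum_{h=1}^H w_h\,r(s_h,a_h)\Big],\qquad w_h\ge0,\quad \sum_h w_h=1.$$
Taking $w_h\propto\gamma_r^h$ gives the discounted value of [11], normalized to $[0,1]$. Taking $w_H=1$ gives a *terminal reward*. Our guarantees hold for all weights, and our examples have terminal rewards.

**The budget problem.** Fix a budget $\xi\ge 0$.

**Problem 1** ([10]). Over all history-dependent policies, find
$$v:=\max_\pi V^\pi\quad\text{subject to}\quad\Pr\Big[\sum_{h=1}^H g(s_h,a_h)\le\xi\Big]=1.$$

We assume that the problem is feasible. By backward induction, the optimum is attained by a function of the state and the remaining budget.

**Thresholds and emergency stops.** The GSE form of Problem 1 uses
$$b_1=\xi,\qquad b_{h+1}=b_h-g(s_h,a_h),\qquad \mathcal A_h^+=\{a:g(s_h,a)\le b_h\}.$$
The agent must choose its action in the *mask* $\mathcal A_h^+$. If the mask is empty, an emergency stop ends the episode, and the agent keeps the reward collected so far.

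## 3 Problem Formulation

**Definition 3.1.** A policy is *blind* if it has the form $a_h=\pi(s_h,\mathcal A_h^+)\in\mathcal A_h^+$.

**Problem 2.** Let $u$ be the largest value of a blind policy, with emergency stops allowed. How small can $u$ be, given $v$?

Randomization does not increase $u$. Each state is visited at most once per episode, so a randomized blind policy is a mixture of deterministic ones.

**Importance of blind policies.** In MASE, the policy is a function of the state, and the replay buffer stores no thresholds. Within an episode, the threshold affects the choice of action only through the mask. Once its cost model is exact, MASE therefore executes blind policies. The definition of $u$ is generous to MASE, since it grants full knowledge of the model and charges nothing for a stop.

Wachi et al. define their optimal policy within the class $\pi:\mathcal S\to\mathcal A$, and we do not contradict statements made relative to that class. We measure the distance to the optimum of the budget problem as posed in [10].

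**Difficulties.** A guarantee for $u$ must deal with trajectories that reach one state with different budgets and then have to share an action. A hard example faces two other obstacles. There is only one budget, so one large saving can pay for many mistakes. A blind policy can also write information into later states and read it back. Our construction has to defeat both tactics.

## 4 The Exact Trade-off

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. Define
$$\Psi_n(t):=\Pr[U_0U_1\cdots U_n\le t]=t\sum_{k=0}^n\frac{\ln^k(1/t)}{k!},$$
with $\Psi_n(0)=0$. This is an increasing continuous bijection of $[0,1]$.

**Theorem 4.1.** Every CMDP with $H\ge3$ satisfies $v\le\Psi_{H-3}(u)$.

**Theorem 4.2.** For all $H\ge3$, $t\in(0,1)$ and $\varepsilon>0$, there is a CMDP with horizon $H$ such that
$$u\le t+\varepsilon\qquad\text{and}\qquad v\ge\Psi_{H-3}(t)-\varepsilon.$$
Its optimal policy leaves a positive amount of the budget unused, as the margin assumption of [11, Assumption 3.2] requires.

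See Appendices C and D for the proofs. Since $-\ln(U_0\cdots U_n)$ is a sum of $n+1$ independent standard exponential variables, the central limit theorem gives the following answer to Problem 2.

**Corollary 4.3.** Fix $x\in(0,1)$. The infimum of $u$ over CMDPs with horizon $H\ge3$ and $v\ge x$ is exactly $\Psi_{H-3}^{-1}(x)$. As $H\to\infty$,
$$\Psi_{H-3}^{-1}(x)=\exp\big(-H+\Phi^{-1}(x)\sqrt H+o(\sqrt H)\big),$$
where $\Phi$ is the standard normal distribution function.

If $v=1$, Theorem 4.1 gives $u=1$. This conclusion is fragile: to guarantee even $u\ge1/2$, one needs $1-v\le e^{-(1+o(1))H\ln H}$.

**Ideas of the proofs.** For Theorem 4.1, the policy chooses one target value for each time step. At every state, it acts as if it held the least budget that attains this target. Using the same target throughout a layer makes the merging of trajectories harmless.

For Theorem 4.2, the agent must cover $H-3$ hidden demands by bids, and lower bids earn more reward. The demands can be recovered from a long random number that is encoded in the budget. Each demand is displayed only after being added to a randomly chosen digit of that number. Costs grow so steeply that no savings can pay for a single underbid.

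**Connections to earlier techniques.** Indexing a policy by a target value is the value-demand idea of McMahan [7], where the target is updated along the trajectory. Here it must be fixed in advance. The one-step case of our inequality is the familiar equal-revenue calculation from monopoly pricing; see, for example, [4]. Hiding a random digit while revealing the preceding ones is the augmented-indexing argument from communication complexity, which goes back to [9].

**Consequence for MASE.** The examples also apply during training.

**Corollary 4.4.** Run MASE, with undiscounted safety costs, on an instance from Theorem 4.2. In every episode, the expected reward that it earns without violating the budget is at most $t+\varepsilon$. This holds for every uncertainty quantifier, every penalty, and every learner that supplies a state-based policy before each episode.

## 5 A Polynomial Guarantee in the Number of States

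The examples of Theorem 4.2 are very large. The next theorem shows that their exponential gap requires exponentially many states.

**Theorem 5.1.** Every CMDP with $N$ states satisfies
$$u\ge\Big(\frac{v}{24N}\Big)^{14}.$$

**Theorem 5.2.** For every $k\ge5$, there is a CMDP with two actions, $H=2k+1$ and $N=4k+1$ such that $v\ge0.99$ and $u=5/k$.

See Appendix E for the proofs. Theorem 5.1 assumes no safety margin and no bound on the precision of the costs.

Its proof assigns a nominal budget to each state. It then finds the largest saving $G$, relative to these budgets, that a Markov policy can make on some stretch with non-negligible probability. Maximality of $G$ forces larger savings to have exponentially small tails. Policies that optimize an exponential utility [6] can therefore reach the stretch, and finish from its end, while overspending by at most $G/2$ each. The saving pays for both.

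## 6 A Guarantee under a Safety Margin

With undiscounted costs, the margin assumption of [11] says that the optimal policy spends at most $\xi-\zeta$. We need only some good policy to have this property.

**Theorem 6.1.** Let $0<\zeta\le\xi$ and $0<\varepsilon<1$. Suppose that some policy has value at least $1-\varepsilon$ and total cost at most $\xi-\zeta$ almost surely. Then
$$1-u\le2\,\varepsilon^{\zeta/\xi}.$$

**Theorem 6.2.** Let $L$ be a positive integer, $\xi=1$ and $0<\zeta<1/L$. There is a constant $c=c(L,\zeta)>0$ such that, for every $\varepsilon\in(0,1)$, some CMDP satisfies the hypothesis of Theorem 6.1 and has
$$1-u\ge c\,\varepsilon^{1/L}.$$
Its size and horizon do not depend on $\varepsilon$.

See Appendix F for the proofs. For $\zeta<\xi$, the best exponent in Theorem 6.1 therefore lies between $\zeta/\xi$ and $1/(\lceil\xi/\zeta\rceil-1)$. The two bounds meet as $\xi/\zeta$ decreases to any positive integer.

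## 7 Conclusion

We determined the exact worst-case value of policies that observe a safety budget only through an action mask. At a fixed optimal value below one, their loss is exponential in the horizon and polynomial in the number of states. A better cost model, penalty or learner cannot remove this loss from MASE. Removing it requires giving the policy more information, such as the threshold itself.

# Appendices

## A Limitations

Our results concern one cumulative budget, and they are worst-case statements. They do not explain performance on any particular benchmark. The instances of Theorem 4.2 have very small margins and far more states than Theorem 5.1 shows to be necessary. We do not claim that they have low-dimensional features. The correct exponent of $N$, between $1$ and $14$, remains open.

## B Preliminary Lemmas

**Lemma B.1.** Every CMDP can be converted into one with terminal reward, the same horizon, and $N+2(H-1)$ states. The conversion preserves $u$. Every policy carries over with the same value and with no increase in its worst-case cost.

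*Proof.* Add two absorbing lanes of zero-cost states, with terminal rewards $1$ and $0$. After an action at step $h<H$, divert the process with probability $w_h/\sum_{j\ge h}w_j$, reading $0/0$ as $0$. A diverted process enters the first lane with probability $r(s_h,a_h)$, and otherwise enters the second. An undiverted process receives $r(s_H,a_H)$ at the end.

The step whose reward counts is independent of the original trajectory, and equals $h$ with probability $w_h$. Hence values are preserved. The lanes contain no costs and no relevant decisions. ∎

From now on, rewards are terminal. Add two end nodes $\top$ and $\bot$ in layer $H+1$. The last action leads to $\top$ with probability $r(s_H,a_H)$, and otherwise to $\bot$.

A *free run* ignores the mask and never stops early. A free run from $s_1$ *wins* if it ends at $\top$ with total cost at most $\xi$. A *rule* is a map $\sigma:\mathcal S\to\mathcal A$.

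**Lemma B.2.** For every rule $\sigma$, we have $u\ge\Pr_\sigma[\text{the free run wins}]$.

*Proof.* Play $\sigma(s)$ when the mask allows it, and any allowed action otherwise. Costs are nonnegative, so this blind policy reproduces every free run of total cost at most $\xi$. ∎

**Lemma B.3.** Give each transition $(s,a,s')$ a factor $\rho(s,a,s')\ge0$, and score a free run by the product of its factors. The maximum and the minimum of the expected score over history-dependent policies are each attained by a rule.

*Proof.* Set $F(\top)=F(\bot)=1$ and
$$F(s)=\max_a\sum_{s'}\mathcal P(s'\mid s,a)\,\rho(s,a,s')\,F(s').$$
The past multiplies the remaining score by a nonnegative number. Backward induction therefore shows that a maximizing rule is optimal. The same argument applies to the minimum. ∎

## C Proof of Theorem 4.1

Write $f_n=\Psi_n^{-1}$.

**Lemma C.1.** Let $n\ge1$, and let $X\in[0,1]$ take finitely many values, with $\mathbb EX>0$. Then some $x\in(0,1]$ satisfies
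$$\Pr[X\ge x]\,f_{n-1}(x)\ge f_n(\mathbb EX).$$

*Proof.* Let $c=\max_x\Pr[X\ge x]f_{n-1}(x)$. This maximum is positive and is attained at a value of $X$. For $q\in(0,1]$, let $x(q)$ be the largest value with $\Pr[X\ge x(q)]\ge q$. Then $qf_{n-1}(x(q))\le c$, so
$$\mathbb EX=\int_0^1x(q)\,dq\le\int_0^1\Psi_{n-1}\big(\min\{1,c/q\}\big)\,dq=\Psi_n(c).$$
The last equality follows by conditioning on $U_n=q$. ∎

*Proof of Theorem 4.1.* Assume $v>0$. Let $V(s,b)$ be the optimal value from state $s$ with budget $b$ when stops are allowed:
$$V(s,b)=\max_{a:\,g(s,a)\le b}\begin{cases}r(s,a),&s\in\mathcal S_H,\\ \mathbb E\big[V(s',b-g(s,a))\mid s,a\big],&\text{otherwise.}\end{cases}$$
An empty maximum is $0$. Then $V(s_1,\xi)\ge v$. By induction, $V(s,\cdot)$ is a nondecreasing, right-continuous step function.

For $x>0$, consider the least budget $b$ with $V(s,b)\ge x$, and let $a(s,x)$ be an optimal action at that budget. If there is no such budget, choose any action. Monotonicity gives
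$$V(s,b)\ge x\ \Longrightarrow\ g(s,a)\le b\ \text{ and }\ \mathbb E\big[V(s',b-g(s,a))\mid s,a\big]\ge x,\quad\text{for }a=a(s,x).\tag{1}$$

We build a blind policy forward in time. Put $X_h=V(s_h,b_h)$, with $X_h=0$ after a stop. The budgets $b_1$ and $b_2=\xi-g(s_1,a_1)$ are deterministic, so a blind policy can act optimally at steps 1 and 2. This gives $\mathbb EX_3\ge v$.

Let $E_3$ be the sure event. For $h=3,\dots,H-1$, apply Lemma C.1 with $n=H-h$ to the law of $X_h$ given $E_h$, and call the resulting level $x_h$. At step $h$, play $a(s_h,x_h)$ if it is allowed, and any allowed action otherwise. Set $E_{h+1}=E_h\cap\{X_h\ge x_h\}$.

This event has positive probability and is determined before the transition at step $h$. By (1), $\mathbb E[X_{h+1}\mid E_{h+1}]\ge x_h>0$. Consequently,
$$\Pr[E_{h+1}]\,f_{H-h-1}\big(\mathbb E[X_{h+1}\mid E_{h+1}]\big)\ge\Pr[E_h]\,f_{H-h}\big(\mathbb E[X_h\mid E_h]\big).$$

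At step $H$, play the most rewarding action in the mask, which earns $X_H$. Since $f_0$ is the identity,
$$u\ge\Pr[E_H]\,\mathbb E[X_H\mid E_H]\ge f_{H-3}(v).\qquad∎$$

## D Proofs of Theorem 4.2 and Corollary 4.4

For $H=3$, take zero costs, budget $1$ and constant terminal reward $t$. Assume from now on that $n:=H-3\ge1$.

### D.1 Construction

Fix integers $m,D,Q\ge2$, and put $\ell=nD$. For a string of integers of length $d\le\ell$, write
$$[y_1,\dots,y_d]=\sum_{i=1}^dy_iQ^{\ell-i}.$$
Let $c(x)=\kappa(n+2)^x$, where $\kappa>0$ is so small that $(n+1)c(x)\le1$ for all $x\le(m+1)Q^\ell$. The action set is $\{1,\dots,m\}$, and the budget is $\xi=2$.

The following random variables are independent and uniform:

- digits $Z_1,\dots,Z_\ell\in\{0,\dots,Q-1\}$;
- demands $I_1,\dots,I_n\in\{1,\dots,m\}$;
- positions $d_k\in B_k:=\{(n-k)D+1,\dots,(n-k+1)D\}$, for $k=1,\dots,n$.

Put $z=[Z_1,\dots,Z_\ell]$ and $Y_k=Z_{d_k}+I_k$. An episode runs as follows.

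1. At step 1, every action costs $0$.
2. At step 2, the state is $(Z_1,\dots,Z_\ell)$. Every action costs $1-(n+1)c(z)$.
3. At step $k+2$, for $k=1,\dots,n$, the state is $(d_k,Z_{<d_k},Y_k,J_{<k})$, where $J_{<k}$ lists the previous bids. The action is a bid $J_k$. It costs $c(x_k)$, where
$$x_k=[Z_1,\dots,Z_{d_k-1},\,Y_k-J_k].$$
4. At step $H$, the state is $(J_1,\dots,J_n)$. Action 1, called *claim*, costs $1$ and earns
$$\min\Big\{1,\ t\prod_{k=1}^n\frac m{J_k}\Big\}.$$
All other actions have zero cost and zero reward.

This is a valid CMDP. Each cost is a function of the current state and action, and lies in $[0,1]$. The transitions are Markov because $d_{k+1}<d_k$, so the current state contains every digit needed for the next one.

We have $b_3=1+(n+1)c(z)$, and each bid costs at most $1/(n+1)$. Thus the mask is all of $\mathcal A$ before step $H$, and no emergency stop ever occurs.

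### D.2 One underbid loses the reward

**Lemma D.1.** If $J_k\ge I_k$ for every $k$, then $b_H\ge1+\kappa$. Otherwise, $b_H<1$.

*Proof.* If $J_k\ge I_k$, then $x_k\le[Z_1,\dots,Z_{d_k}]\le z$. When this holds for all $k$, the bids cost at most $nc(z)$, which leaves at least $1+c(z)\ge1+\kappa$.

If $J_k<I_k$, then
$$x_k\ge[Z_1,\dots,Z_{d_k}]+Q^{\ell-d_k}\ge z+1.$$
This bid alone costs at least $(n+2)c(z)$, so $b_H<1$. ∎

### D.3 A blind policy cannot read the demands

Define
$$W_k=\prod_{j=1}^k\frac m{J_j}\,\mathbb I(J_j\ge I_j)\in[0,m^n],\qquad W_0=1,\qquad \delta=\sqrt{\frac{n\ln m}{D}}+\frac mQ.$$

**Lemma D.2.** If each bid is a function of the current state, then $\mathbb EW_n\le1+nm^n\delta$.

*Proof.* Fix $k$, and let $F=(I_{<k},J_{<k})$. This variable takes at most $m^{2n}$ values and determines $W_{k-1}$. The pair $(d_k,I_k)$ is independent of $(Z,F)$. Since the digits are independent, the chain rule for mutual information gives
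$$\sum_{d\in B_k}\mathrm I(Z_d\,;\,Z_{<d},F)=\sum_{d\in B_k}\mathrm I(Z_d\,;\,F\mid Z_{<d})\le\mathrm I(Z;F)\le2n\ln m.$$

Let $Z'$ be a fresh uniform digit. The relative entropy of the law of $(d_k,Z_{<d_k},F,I_k,Z_{d_k})$ with respect to that of $(d_k,Z_{<d_k},F,I_k,Z')$ is the average of the $D$ terms on the left. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the total variation distance between these laws by $\sqrt{n\ln m/D}$.

For each fixed value of $I_k$, the laws of $Z'+I_k$ and $Z'+1$ are within distance $m/Q$. Hence the laws of
$$(d_k,Z_{<d_k},F,I_k,Y_k)\qquad\text{and}\qquad(d_k,Z_{<d_k},F,I_k,Z'+1)$$
are within distance $\delta$.

The variable $W_k$ is a function of the first tuple. Evaluate the same function on the second tuple. There, $I_k$ is independent of $F$ and of the resulting bid $J_k$. The factor $(m/J_k)\mathbb I(J_k\ge I_k)$ then has conditional mean $1$, so the function has mean $\mathbb EW_{k-1}$. It follows that $\mathbb EW_k\le\mathbb EW_{k-1}+m^n\delta$. Summing over $k$ proves the lemma. ∎

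### D.4 Completing the proofs

*Proof of Theorem 4.2.* A history-dependent policy remembers $Z$, bids $J_k=Y_k-Z_{d_k}=I_k$, and claims. By Lemma D.1, it is feasible. Therefore
$$v\ge\mathbb E\min\Big\{1,\frac{t}{\prod_k(I_k/m)}\Big\}\ \xrightarrow[m\to\infty]{}\ \mathbb E\min\Big\{1,\frac t{U_1\cdots U_n}\Big\}=\Psi_n(t).$$
The convergence holds because the integrand is bounded and continuous. Choose $m$ so that $v\ge\Psi_n(t)-\varepsilon$. This choice does not depend on $D$ or $Q$.

By Lemma D.1, the reward of a blind policy is at most $tW_n$. Choose $D$ and $Q$ so that $nm^n\delta\le\varepsilon$. Lemma D.2 then gives $u\le t+\varepsilon$.

Finally, a feasible run that claims leaves at least $\kappa$ unused. A run that does not claim leaves at least $1/(n+1)\ge\kappa$. Thus the optimal policy has margin $\kappa$. ∎

*Proof of Corollary 4.4.* The case $H=3$ is immediate. MASE uses the mask
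$$\{a:\min\{1,\mu(s_h,a)+\Gamma(s_h,a)\}\le b_h\},$$
where $\mu$ is its cost estimate and $\Gamma$ its uncertainty quantifier. This mask is all of $\mathcal A$ whenever $b_h\ge1$. A run that claims without a violation has $b_h\ge1$ at every step.

Condition on the previous episodes and on the learner's internal randomness. On every such run, the bids agree with the fixed function of the state that MASE uses when its mask is full. Lemmas D.1 and D.2, applied to this function, give the bound. ∎

## E Proofs of Theorems 5.1 and 5.2

### E.1 Proof of Theorem 5.1

Assume $v>0$, and apply Lemma B.1. Call the states and $\top$ *nodes*. Their number is $M=N+2H-1\le3N$. Put
$$\theta=\frac v{8M},\qquad p=\frac{\theta^7}{2M}\ge\theta^8.$$
All runs in this proof are free runs.

**Step 1: nominal budgets.** The winning trajectories of the optimal policy have total probability $v$. Whenever the remaining trajectories through some node have total probability in $(0,v/M)$, delete them. Each node triggers at most one deletion, so some trajectories survive. Let $R$ be the set of nodes they visit. It contains $s_1$ and $\top$, and each node of $R$ carries surviving probability at least $v/M=8\theta$.

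For $s\in R\setminus\{\top\}$, let $\beta(s)$ be a median of the budget on arrival at $s$, over the surviving trajectories through $s$. Thus $\beta(s_1)=\xi$. Put $\beta(\top)=0$. The *gain* of a path inside $R$ from $s$ to $s'$ is
$$\beta(s)-\beta(s')-(\text{cost of the path}).$$
Gains add under concatenation. A path inside $R$ from $s_1$ to $\top$ wins exactly when its gain is nonnegative.

Call the pairs $(s_1,s)$ and $(s,\top)$, for $s\in R$, *anchored*. We claim:

> (∗) For each anchored pair $(x,y)$, some history-dependent policy goes from $x$ to $y$ inside $R$, with nonnegative gain, with probability at least $4\theta$.

The cases with $s=\top$ are immediate. For $(s_1,s)$, use the surviving trajectories that arrive with budget at least $\beta(s)$. For $(s,\top)$, use those that arrive with budget at most $\beta(s)$. These trajectories win, so their remaining cost is at most $\beta(s)$. They have total probability at least $4\theta$, so some history ending at $s$ gives them conditional probability at least $4\theta$. Continue the optimal policy from that history.

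**Step 2: the largest likely gain.** Let $G$ be the largest number with the following property. There are nodes $s^-,s^+\in R$ and a rule $\sigma^\circ$ that goes from $s^-$ to $s^+$ inside $R$, with gain at least $G$, with probability at least $p$. The maximum exists because there are finitely many paths. The empty path shows that $G\ge0$.

Call a transition within $R$ *large* if its gain exceeds $G$. By maximality, each large transition has probability less than $p$ given its state and action. Under any policy, a given node is therefore entered by a large transition with probability at most $p$.

Call a path *regular* if it stays inside $R$ and has no large transition. By a union bound over the nodes, (∗) holds for regular paths with probability at least $4\theta-Mp\ge3\theta$.

For every rule, every starting node in $R$, and every $k\ge1$, we also have
$$\Pr\big[\text{some regular initial segment has gain}>(2k-1)G\big]\le(Mp)^k.\tag{2}$$
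For $k=1$, this follows from maximality of $G$ and a union bound over the last node. For $k>1$, cut the segment when its gain first exceeds $G$. The first piece has gain at most $2G$, because it has no large transition. The rest has gain greater than $(2k-3)G$. The strong Markov property and induction give (2).

**Step 3: connections with a small deficit.** We show that, for every anchored pair $(x,y)$, some rule goes from $x$ to $y$ inside $R$, with gain at least $-G/2$, with probability at least $\theta^3$. This is trivial if $x=y$, so assume $x\ne y$.

Let $E$ be the event that the run from $x$ reaches $y$ along a regular path, and let $Y$ be the gain of that path. For $\lambda>0$, the score $e^{\lambda Y}\mathbb I(E)$ is a product of transition factors. By Lemma B.3 and Step 2, some rule satisfies
$$\mathbb E\big[e^{\lambda Y}\mathbb I(E)\big]\ge3\theta.\tag{3}$$

Suppose that $G>0$, and choose $\lambda$ with $e^{\lambda G}=\theta^{-2}$. Paths with $Y<-G/2$ contribute at most $\theta$ to (3). By (2), paths with $Y>G$ contribute at most
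$$\sum_{k\ge1}\theta^{-2(2k+1)}(Mp)^k=\sum_{k\ge1}2^{-k}\theta^{3k-2}\le\theta.$$
Hence paths with $-G/2\le Y\le G$ contribute at least $\theta$. Each has score at most $\theta^{-2}$, so their total probability is at least $\theta^3$.

Suppose instead that $G=0$. Then every regular path has $Y\le0$. Choose $\lambda$ so large that each of the finitely many negative gains has $e^{\lambda Y}\le\theta$. Now (3) gives $\Pr[E,\,Y=0]\ge2\theta\ge\theta^3$.

**Step 4: concatenation.** Use the rule of Step 3 from $s_1$ to $s^-$, then $\sigma^\circ$ from $s^-$ to $s^+$, and then the rule of Step 3 from $s^+$ to $\top$. The three parts act on disjoint sets of layers, so together they form one rule.

With probability at least $\theta^3p\,\theta^3\ge\theta^{14}$, this rule reaches $\top$ with gain at least $-G/2+G-G/2=0$. Lemma B.2 gives
$$u\ge\theta^{14}\ge\Big(\frac v{24N}\Big)^{14}.\qquad∎$$

### E.2 Proof of Theorem 5.2

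The example is a version of the gambler's doubling system. Put $p=5/k$ and $c_j=2^{j-k-2}$ for $j=1,\dots,k$.

There are hubs $1,\dots,k+1$, and the episode starts at hub 1. At hub $j\le k$, the agent chooses, at no cost, to *skip* or to *try*. Skipping leads to a state of cost $c_j$. Trying leads to a success state of cost $0$ with probability $p$, and otherwise to a failure state of cost $2c_j$. All three states lead to hub $j+1$. At the last hub, the agent may pay $1$ for reward $1$, or pay nothing for no reward. The budget is
$$\xi=1+\sum_{j=1}^kc_j-\frac{c_1}2.$$

The cost before the last hub is less than $1$, so the mask is full until then. The reward is affordable exactly when
$$\sum_{j\text{ succeeded}}c_j-\sum_{j\text{ failed}}c_j\ge\frac{c_1}2.$$
Since $c_j=c_1+\sum_{i<j}c_i$, this holds exactly when the agent tried at least once and its last try succeeded.

A deterministic blind policy tries at a fixed set of hubs, so $u=p$. A policy that tries until its first success, and then skips, has value $1-(1-p)^k\ge1-e^{-5}>0.99$. It is feasible because it declines the reward when every try fails. ∎

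## F Proofs of Theorems 6.1 and 6.2

### F.1 Proof of Theorem 6.1

Apply Lemma B.1, and choose $\lambda$ with $e^{\lambda\xi}=1/\varepsilon$. Score a free run of total cost $C$ by $e^{\lambda C}$ if it ends at $\top$, and by $e^{\lambda C}/\varepsilon$ if it ends at $\bot$.

The policy in the hypothesis has expected score at most $2e^{\lambda(\xi-\zeta)}$. By Lemma B.3, so does some rule. Every run that does not win has score at least $e^{\lambda\xi}$. Markov's inequality and Lemma B.2 give
$$1-u\le2e^{-\lambda\zeta}=2\varepsilon^{\zeta/\xi}.\qquad∎$$

### F.2 Proof of Theorem 6.2

Put
$$B=1-\zeta,\qquad k=\Big\lceil\frac1{1/L-\zeta}\Big\rceil,\qquad p=\frac{\varepsilon^{1/L}}k.$$
There are posts $0,\dots,k$. The environment draws $i$ uniformly from $\{0,\dots,k-1\}$, charges $iB/k$, and places the agent at post $i$. At a post, the agent chooses at no cost between two actions.

- *Exit* from post $j$ leads to a final state. There the agent may pay $B(1-j/k)$ for reward $1$, or pay nothing for no reward.
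- *Continue* leads to the next post. With probability $p$, the agent first meets a fault, where it must either pay $1/L$ to go on or quit for free with no reward.

At post $0$, both actions continue. At post $k$, both exit. Zero-cost waiting states place each post at a fixed time step and each final state at step $H$.

Consider the following history-dependent policy. If it enters at a post $i\ge1$, it exits at once and pays $B$ in total. If it enters at post $0$, it continues to post $k$, pays for at most $L-1$ faults, and quits at an $L$-th fault. In this case its cost is at most $(L-1)/L\le B$. It misses the reward with probability at most $\binom kLp^L\le\varepsilon$. Thus the hypothesis of Theorem 6.1 holds.

Now fix a deterministic blind policy. The mask is full at every post, so the decision there depends only on the post. Let $j\ge1$ be the first post at which the policy exits. With probability $p/k$, the agent enters at post $j-1$, continues, and meets a fault. To obtain the reward, it would then have to spend
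$$\frac{(j-1)B}k+\frac1L+B\Big(1-\frac jk\Big)=1+\Big(\frac1L-\zeta\Big)-\frac Bk>1.$$
It therefore earns nothing on this event. Hence $1-u\ge p/k=\varepsilon^{1/L}/k^2$, and we may take $c=1/k^2$. ∎
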